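\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\C{\mathbb{C}} \def\Z{\mathbb{Z}} \def\N{\mathbb{N}} \def\E{\mathbb{E}}
\def\bk{\bm{k}} \def\bl{\bm{l}} \def\bmm{\bm{m}} \def\cB{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Convexity and devil's staircases in eigenvalue processes\\
generated by nilpotent Toeplitz matrices with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n\times n$ nilpotent Toeplitz matrices whose nonzero diagonals
lie, at time $s$, at distances proportional to $sn$ from the main diagonal,
and add complex Gaussian noise of variance $t/n$. For powers of the shift
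matrix, Morimoto, Katori and Shirai observed a staircase in the time
derivative of the mean radius $R(s)$ of the eigenvalues. We determine this
structure for every fixed polynomial in powers of the shift whose exponents
grow at rationally independent speeds. The eigenvalue distribution has a
scaling limit, in which the mean of every continuous subharmonic function is
convex and nonincreasing in $s$. The measure $R''$ consists of atoms and a
density. For nonnegative coefficients we locate all the atoms, for every
$t>0$. They lie at $s=1/k$ for powers of the shift. For two incommensurate
diagonals they are dense in an interval, and there the inverse of $R'$ is a
devil's staircase. For diagonals with independent random phases spread over
a Cantor set, $R'$ is continuous and has a singular part. The convexity comes
from a finite-size theorem for all triangular Toeplitz matrices. For the
polynomial models with the all-ones perturbation and no noise, we obtain
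scaling limits of the nonzero eigenvalues and, at nonresonant times, of the
resolvent norms. Finally we prove a Lidskii law, with no restriction on the
speed of $t\to0$, for large nilpotent matrices of bounded norm and index
whose powers have few small nonzero singular values.
\end{abstract}

\section{Introduction}

This paper concerns the way in which the eigenvalues of a noisy nonnormal
matrix contract as its nonnormality is removed. Let
$S=S_n=(\delta_{j\,k-1})_{1\le j,k\le n}$ be the shift matrix, $J$ the
all-ones matrix, and $Z$ a matrix of independent standard complex Gaussian
variables, $\E|Z_{jk}|^2=1$. We write $X^\dagger$ for the adjoint,
$\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and
$x_+=\max(x,0)$.

A nilpotent Toeplitz matrix has the single eigenvalue $0$, but its
\textit{pseudospectra}, the superlevel sets of the resolvent norm, can be
large \cite{TE05}. For a fixed banded symbol, polynomially small noise moves
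the eigenvalues to the symbol curve \cite{GWZ14,BPZ19,BPZ20,SV21}. Jordan
blocks of logarithmic length were treated in \cite{FPZ15}. In these results
the relevant Jordan blocks become infinitely long.

Morimoto, Katori and Shirai \cite{MKS} let the nonzero diagonals move away
from the main diagonal with a discrete time $m$. When $m$ is proportional to
$n$, the Jordan blocks have bounded length and the symbol curve no longer
describes the spectrum. They conjectured that spectra and pseudospectra have
scaling limits depending on $m/n$ \cite[Conjecture 5.5]{MKS}, and gave
supporting resolvent estimates in \cite{MKS2}. They also simulated the mean
radius of the eigenvalues of $S^m$ plus noise. It decreases with $m$, and its
increments resemble a devil's staircase with steps at $m/n=1/k$. A similar
pattern appeared in their computations with the rank 1 perturbation
$\delta J$, and they left its explanation open \cite[Section 6]{MKS}.

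We consider
\begin{equation}\label{eq:M}
M_n=A_n+\delta J+\sqrt{t/n}\,Z,\qquad \delta\in\C,\quad t>0,
\end{equation}
as $m/n\to s>0$. The main examples are
\begin{align*}
\textbf{[model 1]}\quad&A_n=S^m,&
\textbf{[model 2]}\quad&A_n=S^m+aS^{m+1},\\
\textbf{[model 3]}\quad&A_n=S^m+aS^{\lfloor\alpha m\rfloor},&
\textbf{[model 4]}\quad&A_n=\textstyle\sum_{j=m}^{2m}\sigma_j\xi_jS^j.
\end{align*}
Here $a\in\C\setminus\{0\}$ and $\alpha>1$ is irrational. In
\textbf{model 4}, $\sigma_j^2=\nu([j/m,(j+1)/m))$ for an atomless probability
measure $\nu$ on $[1,2]$, and the $\xi_j$ are uniform on the unit circle,
independent of each other and of $Z$. The first two models are those of
\cite{MKS}.

In all four models the limiting mean radius $R(s)$ is convex, so its slope is
monotone. The fine structure of the slope is arithmetic. In
\textbf{models 1} and \textbf{2} it jumps exactly at $s=1/k$ and is
absolutely continuous in between. Thus the steps seen in \cite{MKS} survive
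in the limit, and there are no others. In \textbf{model 3} there is a
transition at $s=1/(1+\alpha)$: the jumps are isolated above this time and
dense below it. In \textbf{model 4} there are no jumps, and $R''$ dominates a
multiple of the image of $\nu$, which may be a Cantor measure.
\textbf{Models 1--3} are instances of one result, Theorem \ref{thm:stair},
which computes $R''$ for a general class of polynomials.

For fixed $t$, the limiting eigenvalue distribution of a bounded matrix plus
Gaussian noise is known to be determined by the limiting singular values of
$A_n-z$ \cite{Sni02,BCC14,Zho21}. Our subject is its dependence on time. We
expand traces over closed walks weighted by their range, as Kac did for the
Szeg\H{o} theorem \cite{Kac54}, and show that the coefficient of each range
is nonnegative. We then detect the nonzero coefficients at the edge of the
spectrum. The limiting operators are truncated convolutions with almost
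periodic symbols; see \cite{BKS02} for their theory.

The sections are arranged as follows. Section \ref{sec:finite} proves the
finite-size convexity (Theorem \ref{thm:finite}). Section \ref{sec:limit}
constructs the limiting process (Theorem \ref{thm:limit}), and Section
\ref{sec:stair} determines the staircases (Theorems \ref{thm:stair} and
\ref{thm:cantor}). Section \ref{sec:pseudo} treats exact eigenvalues and
pseudospectra (Theorem \ref{thm:pseudo}), and Section \ref{sec:weak} treats
vanishing noise (Theorem \ref{thm:lidskii}). Section \ref{sec:future} lists
what remains open.

\section{Logarithmic Potentials at Finite Size}\label{sec:finite}

\subsection{Gaussian determinants}

For $X\in\C^{n\times n}$ put
\[
\Lambda_t(X):=\max_{w\ge0}\{\log\det(X^\dagger X+w)-nw/t\}.
\]
The function in braces is concave, with derivative at most $n/w-n/t$. Hence
the maximum is attained in $[0,t]$, and
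\begin{equation}\label{eq:rough}
\log\det(X^\dagger X+t)-n\le\Lambda_t(X)\le\log\det(X^\dagger X+t).
\end{equation}
Restricting to $w\ge t/n$ lowers the maximum by at most $1$. The interlacing
of singular values under a rank 1 perturbation therefore gives
\begin{equation}\label{eq:rank}
|\Lambda_t(X+\delta J)-\Lambda_t(X)|
\le1+\log\bigl(1+n(\|X\|+n|\delta|)^2/t\bigr).
\end{equation}

The large-$n$ form of the next lemma is known \cite{BCC14,Zho21}, and a
comparison of potentials with second moments is developed in \cite{HS26}. We
need uniformity in $X$ and $t$, so we give a proof. It uses the heat equation
for the averaged determinant, as in \cite{Burda15}.

\begin{lem}\label{lem:det}
There is an absolute constant $C$ such that, for all $n$, $X$ and $t>0$,
\[
\E\Bigl|\log|\det(X+\sqrt{t/n}\,Z)|^2-\Lambda_t(X)\Bigr|\le C\log(2n).
\]
\end{lem}

\begin{proof}
By scaling we take $t=n$. Let $x_j$ be the eigenvalues of $Y^\dagger Y$, and
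let $P(v)=\prod_j(x_j+v)$. Taking $Y$ diagonal by unitary invariance, and
using the orthogonality of the principal minors of $Z$, we find
\[
\Psi_r(Y):=\E|\det(Y+\sqrt r\,Z)|^2=\int_0^\infty P(ru)e^{-u}\,du.
\]
Let $\langle\cdot\rangle$ be the average with weight proportional to
$P(ru)e^{-u}$. Integration by parts gives
\[
\sum_{i,j}\Bigl|\frac{\partial\log\Psi_r}{\partial Y_{ij}}\Bigr|^2
=\sum_jx_j\Bigl\langle\frac1{x_j+ru}\Bigr\rangle^2
\le\sum_j\Bigl\langle\frac1{x_j+ru}\Bigr\rangle
=\frac{\Psi_r-P(0)}{r\Psi_r}\le\frac1r.
\]
Let $W_\tau$ be a complex matrix Brownian motion with $W_1=Z$, and let
$r_0=n^{-5}$. Then $N_\tau=\Psi_{1+r_0-\tau}(X+W_\tau)$, $0\le\tau\le1$, is a
positive martingale. The quadratic variation of $\log N$ is at most
$2\log(1+1/r_0)$. By It\^o's formula,
$\E|\log N_1-\log N_0|\le C\log(2n)$.

For $Y=X+Z$ we use $\int_0^\infty(1+bu)^ne^{-u}du\le(1+nb)^n$, $b\ge0$, to get
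\[
0\le\log N_1-\log|\det Y|^2\le n\log(1+nr_0\|Y^{-1}\|^2)\le\|Y^{-1}\|/n.
\]
The norm of a column of $Y^{-1}$ is the reciprocal distance from a row of $Y$
to the span of the other rows, so its mean is at most $\sqrt\pi$. Thus
$\E\|Y^{-1}\|/n\le\sqrt\pi$.

Finally take $Y=X$. We have $\Psi_1\le N_0\le(1+r_0)^n\Psi_1$. Since $P$
increases, $\Psi_1\ge e^{\Lambda_n(X)}$. Since $(\log P)'\le1/2$ on
$[2n,\infty)$, also $\Psi_1\le(2n+2)e^{\Lambda_n(X)}$.
\end{proof}

\subsection{Convexity for triangular Toeplitz matrices}

Let $g(\zeta)=\sum_{j\ge0}g_j\zeta^j$ be any formal power series. For
$z\in\C$ and $w>0$ put
\[
X_N:=g(S_N)-z,\qquad D_N:=\det(X_N^\dagger X_N+w),\qquad D_0:=1.
\]
The following is an analogue, with the opposite sign, of the classical
identity relating Toeplitz determinants to Verblunsky coefficients
\cite{Sim05}.

\begin{lem}\label{lem:convex}
For $j\ge1$ there is $b_j\in\C$, depending only on $z,w,g_0,\dots,g_{j-1}$,
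such that
\begin{equation}\label{eq:jacobi}
\frac{D_{j+1}D_{j-1}}{D_j^2}=1+w\Bigl(\frac{D_{j-1}}{D_j}\Bigr)^2|g_j-b_j|^2.
\end{equation}
Moreover $D_j/D_{j+1}=[(X_{j+1}X_{j+1}^\dagger+w)^{-1}]_{11}$.
\end{lem}

\begin{proof}
With $X=X_{j+1}$, let
\[
H=\begin{pmatrix}\sqrt w&-X\\X^\dagger&\sqrt w\end{pmatrix},
\qquad\det H=D_{j+1}.
\]
Let $p$ and $q$ be the first and last indices of $H$, and let $C_{pp}$,
$C_{pq}$, $C_{qp}$, $C_{qq}$ be the corresponding cofactors. Deleting the
first row of $X$ leaves its first column zero. Deleting the last column
leaves its last row zero. Hence $C_{pp}=C_{qq}=\sqrt w\,D_j$, and the
principal minor omitting both $p$ and $q$ equals $wD_{j-1}$. Since
$H^\dagger=\Sigma H\Sigma$ with $\Sigma={\rm diag}(I,-I)$, we have
$C_{qp}=-\overline{C_{pq}}$. The Desnanot--Jacobi identity gives
\[
wD_{j+1}D_{j-1}=wD_j^2+|C_{qp}|^2.
\]
The cofactor $C_{qp}$ is affine in $g_j$ with coefficient $\pm wD_{j-1}$, and
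does not involve $\overline{g_j}$. This proves \eqref{eq:jacobi}. The last
assertion is the formula $(H^{-1})_{pp}=C_{pp}/\det H$.
\end{proof}

\begin{thm}\label{thm:finite}
For every $g$ and $t>0$ there is a function $v(s,z)$, convex and
nonincreasing in $s>0$, such that
\[
\E\Bigl|\frac1n\log|\det(g(S_n^m)+\sqrt{t/n}\,Z-z)|-v(m/n,z)\Bigr|
\le\frac{C\log(2n)}n
\]
for all $1\le m\le n$ and $z\in\C$. The constant $C$ is absolute.
\end{thm}

\begin{proof}
Let $\ell_w$ be the piecewise linear interpolation of $N\mapsto\log D_N$. It
is convex by \eqref{eq:jacobi}, and $\ell_w(0)=0$. So $s\ell_w(1/s)$ is convex
and nonincreasing, and so is
\[
v(s,z):=\tfrac12\sup_{w>0}\{s\ell_w(1/s)-w/t\}.
\]
Write $n=km+r$ with $0\le r<m$. Sorting indices modulo $m$ splits $g(S_n^m)$
into $r$ copies of $g(S_{k+1})$ and $m-r$ copies of $g(S_k)$. Thus
$\Lambda_t(g(S_n^m)-z)=2n\,v(m/n,z)$, and Lemma \ref{lem:det} applies.
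\end{proof}

\section{Eigenvalue Processes in the Scaling Limit}\label{sec:limit}

Fix $\alpha_1,\dots,\alpha_d>0$, linearly independent over $\mathbb Q$. The
\textit{height} of $\bk=(k_0,\dots,k_d)\in\Z^{d+1}$ is
$h(\bk):=\sum_{j\ge1}k_j\alpha_j$. Fix a nonzero polynomial
$f(\zeta_0,\dots,\zeta_d)=\sum c_{\bk}\zeta^{\bk}$ all of whose monomials
have positive height. We consider
\begin{equation}\label{eq:A}
A_n=f(S,S^{m_1},\dots,S^{m_d})=\sum_{\bk}c_{\bk}S^{\bk\cdot\bmm},
\qquad\bmm=(1,m_1,\dots,m_d),\qquad\frac{m_j}n\to s\alpha_j.
\end{equation}
\textbf{Models 1--3} correspond to $f=\zeta_1$, $\zeta_1(1+a\zeta_0)$ and
$\zeta_1+a\zeta_2$. For fixed $\bk\ne0$ we have $\bk\cdot\bmm\ne0$ for large
$n$. The matrices $A_n$ have bounded norm and bounded index of nilpotency.

Put $\cB:=\{h(\bk):c_{\bk}\ne0\}$ and $\beta:=\min\cB$. The staircase will be
governed by the set
\[
\Gamma_f:=\{\gamma>0:\text{some walk with steps in $\pm\cB$ joins $0$ to
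$\gamma$ inside $[0,\gamma]$}\}.
\]
For $z\ne0$ define $r_{\bk}(z)$ by the formal expansion
$(z-f)^{-1}=\sum r_{\bk}(z)\zeta^{\bk}$. Each $r_{\bk}$ is a polynomial in
$1/z$, and only finitely many of bounded height are nonzero. The
\textit{range} of a walk in $\Z^{d+1}$ is its greatest height minus its least
height. If a closed walk has steps $\pm\bk$ with $c_{\bk}\neq0$, then its
range lies in $\Gamma_f\cup\{0\}$.

\subsection{Expansion by ranges}

\begin{prop}\label{prop:expand}
For $z\ne0$ and $w\ge0$, the quantity
$n^{-1}\log\det((A_n-z)^\dagger(A_n-z)+w)$ converges to
\begin{equation}\label{eq:psi}
\psi(s;z,w)=\log(|z|^2+w)+\sum_{\gamma\in\Gamma_f}(1-s\gamma)_+\,\kappa_\gamma(z,w),
\qquad\kappa_\gamma\ge0.
\end{equation}
For each $L$, every such $(z,w)$ has a neighborhood in $\C^2$ on which the
$\kappa_\gamma$ with $\gamma<L$ are continuous, holomorphic in $w$, and have
summable suprema. Near $w=0$,
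\begin{equation}\label{eq:taylor}
\kappa_\gamma(z,w)=\sum_{p\ge1}\frac{(-1)^{p-1}}p\,w^pT_{p,\gamma}(z),\qquad
T_{p,\gamma}=\sum r_{\bk_1}\overline{r_{\bl_1}}\cdots r_{\bk_p}\overline{r_{\bl_p}},
\end{equation}
where the last sum is over closed walks of range $\gamma$ with successive
steps $\bk_1,-\bl_1,\dots,\bk_p,-\bl_p$.
\end{prop}

\begin{proof}
Fix $L$ and let $s>1/L$. Let $P$ be a noncommutative polynomial of degree at
most $p$, $p\ge1$. For large $n$, $\tr P(A_n,A_n^\dagger)$ is a weighted sum
over closed walks from $0$ in $\Z^{d+1}$. A walk of range $\gamma$ fits into
$\{1,\dots,n\}$ for $n(1-s\gamma)_++o(n)$ starting points. Hence
\[
\frac1n\tr P(A_n,A_n^\dagger)\longrightarrow\sum_{u,v\ge0}c_{uv}\,(1-s(u+v))_+,
\]
where $c_{uv}$ is the total weight of the walks with least height $-u$ and
greatest height $v$. At most $(Cp)^{2d}$ pairs $(u,v)$ occur.

We bound $c_{uv}$ by an operator norm. Let $F_{x,y}$ be the compression of
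$(F\phi)(\bl)=\sum c_{\bk}\phi(\bl+\bk)$ to the slab $\{-x<h<y\}$. The
diagonal entry of $P(F_{x,y},F_{x,y}^\dagger)$ at the origin is
$\sum_{u<x,\,v<y}c_{uv}$. Taking a mixed second difference gives
\begin{equation}\label{eq:BV}
\sum_{u+v<L}|c_{uv}|\le4(Cp)^{2d}\sup_{0<x,y\le L}\|P(F_{x,y},F_{x,y}^\dagger)\|.
\end{equation}

Let $Y$ be any of these $F_{x,y}$, or $A_n$ with $n$ large. These operators
have bounded norm and bounded index of nilpotency. So the spectrum of
$H=(Y-z)^\dagger(Y-z)$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$,
locally uniformly in $z\ne0$. For $w_0\ge0$, $|w-w_0|<c_1/2$ and
$b=c_2+w_0$, the series
\[
\log(H+w)=\log b-\sum_{p\ge1}\frac1p\Bigl(1-\frac{H+w}b\Bigr)^p
\]
converges geometrically in norm. Applying \eqref{eq:BV} to each term, we
obtain a limit $\kappa_0+\sum(1-s\gamma)_+\kappa_\gamma$ with the stated
regularity. Its slope in $s$ jumps by $\gamma\kappa_\gamma$ at $1/\gamma$, so
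the coefficients are uniquely determined. For $s>1/\beta$ we have $A_n=0$
eventually, whence $\kappa_0=\log(|z|^2+w)$.

For positivity, take $m_j=\lfloor\alpha_jm\rfloor$ and $n=\lfloor xm\rfloor$.
For fixed $m$ the symbol does not depend on $n$. By Lemma \ref{lem:convex},
\[
\lim_{m\to\infty}\frac1m\log D_{\lfloor xm\rfloor}
=x\kappa_0+\sum_\gamma(x-\gamma)_+\kappa_\gamma
\]
is convex in $x$. Hence $\kappa_\gamma\ge0$ for $w>0$, and by continuity for
$w=0$.

Finally, let $Q_n=(z-A_n)^{-1}=\sum r_{\bk}S^{\bk\cdot\bmm}$. The logarithm
of the determinant equals $n\log|z|^2+\tr\log(1+wQ_nQ_n^\dagger)$. Expanding
in $w$, counting walks as above, and using uniqueness gives
\eqref{eq:taylor}.
\end{proof}

We denote partial derivatives of $\psi$ by subscripts. The convergence above
is holomorphic in $w$. It therefore gives $\psi_{ww}\le-(c_2+w)^{-2}$ and
\begin{equation}\label{eq:edge}
\psi(s;z,0)=\log|z|^2,\qquad
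\psi_w(s;z,0)=\sum_{\bk}(1-sh(\bk))_+|r_{\bk}(z)|^2.
\end{equation}

\subsection{The limiting process}

For $z\ne0$ put
\begin{equation}\label{eq:U}
U_s(z):=\tfrac12\max_{w\ge0}\{\psi(s;z,w)-w/t\}.
\end{equation}
The maximizer $w_*=w_*(s,z)\in[0,t]$ is unique and continuous. It is locally
Lipschitz in $s$, because $\psi_w$ is, and $\psi_{ww}$ is bounded away from
zero. We have $w_*>0$ exactly when $\psi_w(s;z,0)>1/t$. This holds for
$|z|<\sqrt t$ and fails for $|z|>\sum|c_{\bk}|+\sqrt t$. Where it fails,
$U_s(z)=\log|z|$.

\begin{thm}\label{thm:limit}
Let $A_n$ be given by \eqref{eq:A}, and fix $t>0$ and $\delta\in\C$.
\begin{description}
\item{\rm(i)} The empirical eigenvalue distribution of $M_n$ converges weakly
in probability to $\mu_s:=\Delta U_s/(2\pi)$. This probability measure is
supported in the closure of $\{z:\psi_w(s;z,0)>1/t\}$.
\item{\rm(ii)} For every continuous subharmonic function $\phi$ on $\C$, the
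mean $\int\phi\,d\mu_s$ is convex and nonincreasing in $s$.
\end{description}
\end{thm}

\begin{proof}
The convergence in Proposition \ref{prop:expand} is uniform in $w\in[0,t]$.
So $\Lambda_t(A_n-z)/(2n)\to U_s(z)$, and by \eqref{eq:rough} the convergence
is locally bounded in $z\in\C$. By \eqref{eq:rank} and Lemma \ref{lem:det},
$n^{-1}\log|\det(M_n-z)|\to U_s$ in mean in $L^1_{\rm loc}$. Taking
Laplacians proves (i). No mass is lost, since $U_s=\log|z|$ near infinity.

By \eqref{eq:psi} and \eqref{eq:U}, $U_s(z)$ is a maximum of convex
nonincreasing functions of $s$. For smooth $\phi$,
\[
\int\phi\,d\mu_s=\phi(0)+\frac1{2\pi}\int(U_s(z)-\log|z|)\,\Delta\phi(z)\,d^2z.
\]
This proves (ii) for smooth $\phi$, and mollification gives the general case.
\end{proof}

\begin{rem}\label{rem:gauge}
Multiplying the variables $\zeta_j$ by phases does not change the weight of
a closed walk, so it does not change $\mu_s$. In \textbf{models 2} and
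\textbf{3} we may thus take $a>0$. For $\delta=0$, part (i) extends to
independent identically distributed noise entries of mean $0$ and variance
$1$ by the universality theorem of \cite{TV10}.
\end{rem}

\section{Staircase Structures}\label{sec:stair}

\subsection{General polynomials}

By Jensen's formula, the limiting \textit{mean radius} is
\begin{equation}\label{eq:R}
R(s):=\int|\lambda|\,\mu_s(d\lambda)
=\frac1{2\pi}\int(U_s(z)-\log|z|)\frac{d^2z}{|z|}.
\end{equation}
For $\delta=0$ it is the limit of $\E[n^{-1}\sum_j|\lambda_j(M_n)|]$, because
$n^{-1}\sum_j|\lambda_j|^2\le n^{-1}\|M_n\|_F^2$ has bounded mean. For
$s\ge1/\beta$, $\mu_s$ is the circular law and $R=2\sqrt t/3$.

\begin{thm}\label{thm:stair}
Let $A_n$ be given by \eqref{eq:A} and let $t>0$. As a measure on
$(0,\infty)$,
\[
R''=\sum_{\gamma\in\Gamma_f}\mathsf j_\gamma\,\delta_{1/\gamma}+\varrho(s)\,ds,
\]
where, with $\psi_{sw}:=-\sum_{\gamma<1/s}\gamma\,\partial_w\kappa_\gamma$,
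\[
\mathsf j_\gamma=\frac\gamma{4\pi}\int\kappa_\gamma(z,w_*(1/\gamma,z))\frac{d^2z}{|z|},
\qquad
\varrho(s)=\frac1{4\pi}\int_{w_*>0}\frac{\psi_{sw}^2}{|\psi_{ww}|}(s;z,w_*)\frac{d^2z}{|z|}.
\]
\begin{description}
\item{\rm(i)} $\varrho(s)>0$ for $0<s<1/\beta$. Thus $R$ is strictly convex
and strictly decreasing there.
\item{\rm(ii)} If all $c_{\bk}\ge0$, then $\mathsf j_\gamma>0$ for every
$\gamma\in\Gamma_f$. In this case $R'$ jumps at $s$ if and only if
$1/s\in\Gamma_f$.
\end{description}
\end{thm}

\begin{proof}
Fix $z\ne0$. The function $2U_s$ lies above
$\psi(s;z,w_*(s_0))-w_*(s_0)/t$ and touches it at $s=s_0$. Both functions are
differentiable at $s_0$ for all but countably many $s_0$. So for almost every
$s$,
\[
2\partial_sU_s=-\sum_\gamma1_{(s<1/\gamma)}\,\gamma\,\kappa_\gamma(z,w_*(s)).
\]
Each term is an indicator times a locally Lipschitz function. By Proposition
\ref{prop:expand} and Cauchy's estimates, the series converges locally in the
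norm of bounded variation. Hence
\[
2\partial_s^2U_s=\sum_\gamma\gamma\,\kappa_\gamma(z,w_*(1/\gamma))\,\delta_{1/\gamma}
+\psi_{sw}\,\partial_sw_*\,ds.
\]
Almost everywhere on $\{w_*=0\}$ we have $\partial_sw_*=0$. On $\{w_*>0\}$,
the equation $\psi_w=1/t$ gives $\partial_sw_*=\psi_{sw}/|\psi_{ww}|$ almost
everywhere. All terms are nonnegative, so \eqref{eq:R} and Tonelli's theorem
give the formula for $R''$.

For the positivity statements, fix $s$ and let
$z_+=\sup\{z>0:w_*(s,z)>0\}$. Then $0<z_+<\infty$. By continuity there are
real points $z_i\to z_+$ with $w_*(s,z_i)>0$ and $w_*(s,z_i)\to0$. Both
integrands are continuous in $z$, so it suffices to show that they do not
vanish at $z_i$ for large $i$.

(i) If $h(\bk)=\beta$, then $r_{\bk}=c_{\bk}/z^2$. For $s<1/\beta$,
\eqref{eq:taylor} with $p=1$ therefore gives
\[
\psi_{sw}(s;z_+,0)=-\sum_{h(\bk)<1/s}h(\bk)|r_{\bk}(z_+)|^2<0.
\]
The claim follows by continuity.

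(ii) Let $s=1/\gamma$. For $z>0$, all $r_{\bk}(z)$ are nonnegative, and the
set of $\bk$ with $r_{\bk}(z)>0$ does not depend on $z$. This set contains
$0$ and every $\bk$ with $c_{\bk}>0$. Lift a walk from the definition of
$\Gamma_f$ to $\Z^{d+1}$, and follow it by its reversal. The result is a
closed walk of range $\gamma$. After inserting zero steps, it has the
alternating form required in \eqref{eq:taylor}. So there is a least $p$,
independent of $z>0$, with $T_{p,\gamma}(z)>0$. For real $z$ near $z_+$,
\[
\kappa_\gamma(z,w)=w^p\Bigl(\frac{(-1)^{p-1}}pT_{p,\gamma}(z)+O(w)\Bigr),
\]
uniformly in $z$. This is nonzero at $(z_i,w_*(s,z_i))$ for large $i$.
\end{proof}

\subsection{Models 1 and 2}

\begin{cor}\label{cor:12}
Let $t>0$. In \textbf{models 1} and \textbf{2}, $R'$ jumps exactly at
$s=1/k$, $k\in\N$. Between consecutive jumps it is absolutely continuous and
strictly increasing. In \textbf{model 1} with $\delta=0$, the expected mean
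radius $R_n(m)$ satisfies
\[
\max_{1\le m\le n}|R_n(m)-R(m/n)|\le C_t\frac{\log(2n)}n.
\]
\end{cor}

\begin{proof}
Here $\cB=\{1\}$ and $\Gamma_f=\N$, so the first claims follow from Theorem
\ref{thm:stair} and Remark \ref{rem:gauge}. For $g(\zeta)=\zeta$, the
function $v$ of Theorem \ref{thm:finite} equals $U_s$. Let $\phi(z)$ be $|z|$
times a smooth cutoff equal to $1$ on $|z|\le1+3\sqrt t$. Then $\Delta\phi$
is integrable, and we integrate the bound of Theorem \ref{thm:finite} against
it. The cutoff matters only when $\|Z\|>3\sqrt n$, which contributes an
exponentially small error.
\end{proof}

\begin{rem}
Suppose that $m/n\to s\in(0,1)$ with $1/s\notin\N$, and that
$\log n\ll\ell\ll n$. Then the corollary gives
$(n/\ell)(R_n(m+\ell)-R_n(m))\to R'(s)$. The coefficients for
\textbf{model 1} are explicit. With $x=|z|^2$, we have $D_1=x+w$ and
$D_{k+1}=(1+x+w)D_k-xD_{k-1}$, so that
\[
\kappa_k=\log\frac{D_{k+1}D_{k-1}}{D_k^2}=\log\Bigl(1+\frac{wx^{k-1}}{D_k^2}\Bigr).
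\]
\end{rem}

\subsection{Model 3}

By a \textit{devil's staircase} we mean a nonconstant continuous monotone
function which is locally constant on a dense open set. It is
\textit{incomplete} if the complement of its plateaus has positive Lebesgue
measure; compare \cite{Bak82}.

\begin{cor}\label{cor:3}
In \textbf{model 3}, let $t>0$ and $s_c=1/(1+\alpha)$. For $s\le s_c$, $R'$
jumps at $s$ if and only if $1/s\in\Z+\alpha\Z$. For each $\eta>0$ it has
only finitely many jumps in $[s_c+\eta,\infty)$. The generalized inverse of
$R'$ on $(0,s_c)$ is an incomplete devil's staircase.
\end{cor}

\begin{proof}
We determine $\Gamma_f$ for $\cB=\{1,\alpha\}$. The argument is the one
behind the periodicity theorem of Fine and Wilf \cite{FW65}. Clearly
$\Gamma_f\subset\Z+\alpha\Z$. Let $\gamma\in\Z+\alpha\Z$ with
$\gamma\ge1+\alpha$. If both of its coefficients are nonnegative, an
increasing walk reaches $\gamma$. Otherwise $\gamma=ib-jb'$ with
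$\{b,b'\}=\cB$ and $i,j>0$. Start at $0$ with a stock of $i$ steps $+b$ and
$j$ steps $-b'$. Step down if a downward step remains and the position is at
least $b'$; otherwise step up. At a position below $b'$ an upward step must
remain, since $\gamma>b'$, and it lands below $b+b'\le\gamma$. Once the
downward steps are used up, the walk increases to $\gamma$. Thus
$\gamma\in\Gamma_f$.

Now let $L<1+\alpha$. Modulo $1+\alpha$, each step is a rotation by $\pm1$.
This rotation is irrational, so the orbit of $0$ enters the arc
$(L,1+\alpha)$ in both time directions. Only finitely many points can
therefore be reached inside $[0,L]$, and $\Gamma_f\cap(0,L]$ is finite.

The claims on jumps now follow from Theorem \ref{thm:stair} and Remark
\ref{rem:gauge}. The inverse of $R'$ is continuous by strict convexity. Its
plateaus are dense because the jumps are dense. Their complement has measure
$\int_0^{s_c}\varrho\,ds>0$.
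\end{proof}

\subsection{Model 4}

Theorem \ref{thm:stair} excludes a singular continuous part. Such a part can
appear when the number of diagonals grows. Let $\nu_*$ be the image of $\nu$
under $x\mapsto1/x$.

\begin{thm}\label{thm:cantor}
In \textbf{model 4}, let $t>0$ and $\delta=0$. The empirical eigenvalue
distribution of $M_n$ converges weakly in probability to a deterministic
measure $\mu_s$. Its mean radius $R$ is convex, nonincreasing and
continuously differentiable, and $R''\ge c\,\nu_*$ for some $c>0$. In
particular, if $\nu$ is singular, then $R'$ is continuous but not absolutely
continuous.
\end{thm}

\begin{proof}
Fix $z\ne0$ and $w>0$. We use the notation of Lemma \ref{lem:convex}, with
$g_j=\sigma_j\xi_j$ and $X=X_n$. Note that $\max_j\sigma_j\to0$.

\textit{Convergence.}
The moment $\E[(XX^\dagger)^p]_{ii}$ is a sum over walks in $\{1,\dots,n\}$
which use each step length equally often upward and downward. Walks using
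some length twice upward contribute $O(\max_j\sigma_j^2)$. Let $i/m\to x$ and
$n/m\to L$. The moment then converges to a finite sum over pairings of upward
and downward steps. Each term is a monomial in $z,\bar z$ times the
probability that the walk stays in $[-x,L-x]$, where the pairs have
independent lengths with law $\nu$. Each partial sum is identically zero or
has an atomless law. So the limit is continuous in $(x,L)$ for $0\le x\le L$.
It is at most $(1+|z|)^{2p}p!$, so these moments determine a probability
measure. Consequently,
\begin{description}
\item{(a)} $n^{-1}\E\log D_n$ has a limit $\psi(s;z,w)$, which is strictly
concave in $w$;
\item{(b)} $\E[D_{n-1}/D_n]=\E[(XX^\dagger+w)^{-1}]_{11}$ has a limit which
is continuous in $L=1/s$.
\end{description}

Let $Y=(X^\dagger X+w)^{-1}X^\dagger$, so that $\|Y\|^2\le1/(4w)$. The
Poincar\'e inequality on the torus and the orthogonality of the $S^j$ give
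\[
{\rm Var}(n^{-1}\log D_n)\le\frac4{n^2}\sum_j\sigma_j^2\,\E|\tr(S^jY)|^2
\le\frac{\max_j\sigma_j^2}w\longrightarrow0.
\]
We also have $0\le n^{-1}\log D_n-\log|z|^2\le w\|X^{-1}\|_F^2/n$. The mean
of the right side is $O(w)$, by the moment bounds and the bounded index of
nilpotency. So $\psi$ extends continuously to $w=0$. By monotonicity in $w$,
the convergence in probability is uniform on $[0,t]$. Hadamard's inequality
gives $D_N\le K^N$ for all $N$, where $K=|z|^2+w+1$. Together with
$\E\|M_n\|_F^2/n\le1+t$, which gives tightness, this lets us repeat the proof
of Theorem \ref{thm:limit}(i). We obtain $\mu_s$, \eqref{eq:U} and
\eqref{eq:R}. By Lemma \ref{lem:convex}, $\psi$ is convex and nonincreasing
in $s$. Hence so are $U_s$ and $R$.

\textit{No jumps.}
The ratios $e_j=D_{j+1}/D_j$ increase, and $D_N\le K^N$ forces $e_j\le K$.
For $i<j$ we thus have $0\le\log(e_j/e_i)\le K(1/e_i-1/e_j)$. By (b), the
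convex function
\[
\Phi(L):=L\psi(1/L;z,w)=\lim_{m\to\infty}\frac1m\sum_{j<Lm}\E\log e_j
\]
has a continuous slope. The maximizer in \eqref{eq:U} is unique, so $U_s(z)$
is differentiable in $s$ by Danskin's theorem for convex functions. By
\eqref{eq:R} and Tonelli's theorem, $R''$ has no atoms.

\textit{Lower bound.}
The function $b\mapsto\E\log(1+|y\xi_j-b|^2)$ is radial and subharmonic, so it
is smallest at $b=0$. Conditioning on the earlier coefficients in
\eqref{eq:jacobi}, we get
\[
\E\log(e_j/e_{j-1})\ge\log(1+w\sigma_j^2/K^2).
\]
Thus $\Phi''\ge(w/K^2)\nu$. Since $\nu$ lives on $[1,2]$, it follows that
$\partial_s^2\psi\ge(w/K^2)\nu_*$. Now let $s>1/4$ and $|z|^2\le t/8$. Since
$\dim\ker A_n\ge n/4$, we have $\psi_w\ge1/(4(|z|^2+w))$, and so
$w_*\in[t/8,t]$. Taking the maximum over this interval preserves a common
lower bound on the second derivatives in $s$. Hence
$\partial_s^2U_s(z)\ge c'\nu_*$ for all these $z$, with $c'>0$. Formula
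\eqref{eq:R} completes the proof.
\end{proof}

\section{Exact Eigenvalue and Pseudospectrum Processes}\label{sec:pseudo}

We return to \eqref{eq:A} and remove the noise. Put
\[
G_s(z):=\sum_{\bk}(1-sh(\bk))_+\,r_{\bk}(z),\qquad
Q:=\sum_{h(\bk)<1/s}r_{\bk}(z)\,V_{sh(\bk)},
\]
where $(V_\tau\phi)(y)=\phi(y+\tau)$ is the truncated shift on $L^2(0,1)$.
Let $u\in L^2(0,1)$ be the constant $1$. Let $N_s(z)$ be the supremum of the
norms of the matrices $r_\Omega=(r_{\bl'-\bl}(z))_{\bl,\bl'\in\Omega}$, over
finite sets $\Omega\subset\Z^{d+1}$ with ${\rm diam}\,h(\Omega)<1/s$. It is
nonincreasing in $s$. The next theorem, together with Theorem
\ref{thm:limit}, proves a precise form of \cite[Conjecture 5.5]{MKS}.

\begin{thm}\label{thm:pseudo}
Let $A_n$ be given by \eqref{eq:A} and let $\delta\ne0$.
\begin{description}
\item{\rm(i)} In $\C\setminus\{0\}$, the eigenvalues of $A_n+\delta J$
converge locally, with multiplicity, to the zeros of $G_s$.
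\item{\rm(ii)} Suppose that $s$ is nonresonant, that is,
$1/s\notin h(\Z^{d+1})$. For $z\ne0$ we have $\|(z-A_n)^{-1}\|\to N_s(z)$. If
also $G_s(z)\ne0$, then
\[
\|(z-A_n-\delta J)^{-1}\|\longrightarrow
\max\Bigl\{N_s(z),\ \Bigl\|Q-\frac{Quu^\dagger Q}{G_s(z)}\Bigr\|\Bigr\}.
\]
\end{description}
\end{thm}

\begin{proof}
Identify $\C^n$ isometrically with step functions in $L^2(0,1)$, so that
$J=nuu^\dagger$. Let $Q_n=(z-A_n)^{-1}$, extended by zero on the orthogonal
complement.

(i) We have $\det(z-A_n-\delta J)=z^n(1-n\delta\,u^\dagger Q_nu)$, and
\[
u^\dagger Q_nu=\sum_{\bk}(1-\bk\cdot\bmm/n)_+\,r_{\bk}(z)\longrightarrow G_s(z)
\]
locally uniformly. Since $G_s=1/z+O(z^{-2})$ is not identically zero,
Hurwitz's theorem applies.

(ii) For large $n$, only the terms with $h(\bk)<1/s$ occur in $Q_n$. Each
admissible $r_\Omega$ is a principal submatrix of $Q_n$ for large $n$. So
$\liminf\|Q_n\|\ge N_s$, using test vectors with boundedly many nonzero
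entries.

For the converse, let $I\subset\Z^{d+1}$ be a cube. Let $I'$ consist of those
$\bl\in I$ for which $\bl+\bk\in I$ for every $\bk$ occurring in $Q_n$.
Extend $x\in\C^n$ by zero to $\Z$. For $i\in\Z$, let
$x_i(\bl)=x(i+\bl\cdot\bmm)$ on
$\Omega_i=\{\bl\in I:1\le i+\bl\cdot\bmm\le n\}$. By nonresonance, all
$\Omega_i$ are admissible for large $n$. For $\bl\in I'\cap\Omega_i$ we have
$(r_{\Omega_i}x_i)(\bl)=(Q_nx)(i+\bl\cdot\bmm)$. Summing squares over $i$ and
$\bl$ gives
\[
|I'|\,\|Q_nx\|^2\le N_s^2\,|I|\,\|x\|^2.
\]
Letting the cube grow, we obtain $\|Q_n\|\to N_s$.

Next, $(z-A_n-\delta J)^{-1}=Q_n+K_n$, where
\[
K_n=\frac{Q_nuu^\dagger Q_n}{(n\delta)^{-1}-u^\dagger Q_nu}.
\]
We have $Q_n\to Q$ and $Q_n^\dagger\to Q^\dagger$ strongly. So
$K_n\to K:=-Quu^\dagger Q/G_s$ in norm. Along a subsequence, any sequence of
unit vectors has the form $x+y_n$ with $y_n\to0$ weakly. Then
$\|x\|^2+\|y_n\|^2\to1$, and
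\[
\|(Q_n+K_n)(x+y_n)\|^2=\|(Q+K)x\|^2+\|Q_ny_n\|^2+o(1).
\]
This gives the upper bound. For the lower bound, use fixed vectors and the
test vectors above, which tend weakly to zero.
\end{proof}

\begin{rem}
Nonresonance cannot be dropped. The longest Jordan block of $S^m$ has length
$\lceil n/m\rceil$. This can equal either $k$ or $k+1$ as $m/n\to1/k$, and
the two resolvent norms differ for small $|z|$.
\end{rem}

\begin{rem}
We can now state a connection between the rank 1 and the random
perturbations, as asked for in \cite[Section 6]{MKS}. The equation for the
exact eigenvalues involves $\sum(1-sh(\bk))_+r_{\bk}$. The edge equation
$\psi_w(s;z,0)=1/t$ involves $\sum(1-sh(\bk))_+|r_{\bk}|^2$, with the same
weights. For \textbf{model 1} at $s=m/n$, these equations are
$G_s(z)=1/(n\delta)$ and $G_s(|z|^2)=1/t$. So the disk in Theorem
\ref{thm:limit}(i) has radius $\sqrt{\lambda_1}$, where $\lambda_1$ is the
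positive eigenvalue of $S^m+(t/n)J$.
\end{rem}

\section{Asymptotics in Weak Noise Limits}\label{sec:weak}

For a fixed matrix, Lidskii's theorem says that a generic perturbation of
size $\varepsilon$ splits a Jordan block of length $k$ into $k$ eigenvalues
of size $\varepsilon^{1/k}$; see \cite{MBO97}. The next theorem allows $n$ to
grow independently of the noise level. It does not use the Toeplitz
structure.

\begin{thm}\label{thm:lidskii}
Let $A_n\in\C^{n\times n}$ have bounded norm and satisfy $A_n^p=0$ for a
fixed $p$. Assume for each $k$ that $n^{-1}\dim\ker A_n^k\to d_k$ and that
\begin{equation}\label{eq:few}
\lim_{\eta\to0}\limsup_{n\to\infty}\frac1n
\#\{\text{singular values of $A_n^k$ in $(0,\eta]$}\}=0.
\end{equation}
Put $b_k=2d_k-d_{k-1}-d_{k+1}$. In \eqref{eq:M}, fix $\delta$ and let
$t=t_n\to0$ at any speed. Then the empirical distribution of the exponents
$\log|\lambda_j(M_n)|/\log\sqrt{t_n}$ converges weakly in probability to
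$\sum_{k=1}^pk\,b_k\,\delta_{1/k}$.
\end{thm}

\begin{proof}
Fix $\theta>0$ and let $|z|^2=t^\theta$. All estimates are uniform on this
circle. Write the singular values of $A_n-z$ as $|z|^{y_j}$. Then
$y_j\ge-o(1)$, and the mean of the $y_j$ is exactly $1$, because
$|\det(A_n-z)|=|z|^n$.

Let $E$ be the set of vectors in $\ker A_n^k$ that are orthogonal to the
right singular vectors of $A_n^{k-1}$ with singular value at most $\eta$. For
$x\in E$, put $x'=\sum_{j<k}z^jA_n^{k-1-j}x$. Then
\[
(A_n-z)x'=-z^kx,\qquad\|x'\|\ge(\eta-C|z|)\|x\|.
\]
We apply the min--max principle and \eqref{eq:few}, letting $\eta\to0$
slowly. A proportion at least $d_k-d_{k-1}-o(1)$ of the $y_j$ then satisfy
$y_j\ge k-o(1)$.

Let $y$ be a random nonnegative integer with
${\rm P}(y\ge k)=d_k-d_{k-1}$ for $k\ge1$. Its mean is also $1$. Subtract the
quantile function of $y$ from that of the $y_j$. The difference has mean
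zero, and its negative part has mean $o(1)$. So it tends to zero in $L^1$.
Therefore
\[
\frac{\log\det((A_n-z)^\dagger(A_n-z)+t)}{n\log t}
=\frac1n\sum_j\min(\theta y_j,1)+o(1)
\longrightarrow\sum_kk\,b_k\min(\theta,1/k).
\]
By \eqref{eq:rough}, \eqref{eq:rank} and Lemma \ref{lem:det},
$\log|\det(M_n-z)|^2/(n\log t)$ has the same limit in mean. By Jensen's
formula, its average over the circle is $n^{-1}\sum_j\min(\theta,\chi_j)$,
where the $\chi_j$ are the exponents. These functions are concave in
$\theta$, so their slopes converge in probability for $1/\theta\notin\N$. The
slope is the proportion of exponents exceeding $\theta$. Since
$\sum kb_k=1$, the theorem follows.
\end{proof}

\begin{rem}
The matrices \eqref{eq:A} satisfy the hypotheses, with $d_k=\min(1,ks\beta)$.
Indeed, deleting the zero rows and columns of $A_n^k$ leaves a triangular
matrix of bounded norm whose diagonal is bounded away from zero. Its
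determinant shows that it has $O(n/|\log\eta|)$ singular values below $\eta$.
For $s\beta<1$ and $q=\lfloor1/(s\beta)\rfloor$, the eigenvalues thus lie on
at most two scales. A proportion $(q+1)(1-qs\beta)$ has modulus
$t^{1/(2q+2)+o(1)}$, and the remaining proportion has modulus
$t^{1/(2q)+o(1)}$. The exponents depend only on the first nonzero diagonal,
whereas the staircase at fixed $t$ depends on all of them.
\end{rem}

\section{Concluding Remarks and Future Problems}\label{sec:future}

For nonnegative coefficients, the slope of the mean radius jumps precisely
when a walk along the nonzero diagonals just spans the matrix. The
determinant identity \eqref{eq:jacobi} gives all the jumps the same sign. We
close with three questions that are not settled here.
\begin{description}
\item{(i)} For arbitrary complex coefficients, Theorem \ref{thm:stair}
confines the jumps to $1/\Gamma_f$. We have not excluded that cancellations
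remove some of them.
\item{(ii)} Corollary \ref{cor:12} controls increments over many more than
$\log n$ time steps. The single increments plotted in \cite{MKS} need a finer
form of Lemma \ref{lem:det}.
\item{(iii)} Theorem \ref{thm:lidskii} covers independent Gaussian noise far
below machine precision. The rounding errors of an eigenvalue algorithm are
not of this form, and we do not know whether they obey the same laws.
\end{description}

\end{document}
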